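# The Price of Combining Unconstrained Linear Bandit Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much is lost when several algorithms for unconstrained linear bandits are merged into one. Under full information nothing is lost, because comparator-adaptive algorithms can be added together. Under bandit feedback and adaptively chosen losses, the uniform sampling method of Rumi et al. (2026) merges $N$ algorithms while inflating the comparator by a factor of $N$. We show that the optimal worst-case inflation over $T$ rounds is $\Theta(\log T)$. The upper bound applies to arbitrary algorithms with arbitrary dynamic regret guarantees, and depends on *neither their number nor the dimension*. The lower bound applies to every method of combining, so lossless combination is impossible. Along the way, we determine the minimax dynamic regret of *every* class of comparator sequences up to a factor of $\log T$.

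## 1 Introduction

An unconstrained linear bandit problem lasts $T\ge2$ rounds. In round $t$ an adversary selects $\ell_t\in\mathbb R^d$ with $\|\ell_t\|\le1$, and the learner simultaneously selects $w_t\in\mathbb R^d$. The learner pays $\langle\ell_t,w_t\rangle$ and sees nothing else. Its dynamic regret against a sequence $u=(u_1,\dots,u_T)$ is
$$R_T(u)=\sum_{t=1}^T\langle\ell_t,w_t-u_t\rangle .$$
We use the partially-oblivious model of Rumi et al. (2026). The sequence $u$ is fixed in advance, while the adversary may know $u$, randomize, and react to past actions. The worst-case guarantees of an algorithm $\mathcal A$ are recorded by its *regret profile*
$$B_{\mathcal A}(u)=\sup_{\text{adversaries}}\mathbb E[R_T(u)]\ \ge 0 .$$

Suppose that $\mathcal A_1,\dots,\mathcal A_N$ are suited to different comparators and that each satisfies $B_{\mathcal A_i}(0)\le\epsilon$. We would like a single algorithm $\mathcal A$ with
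$$B_{\mathcal A}(u)\le N\epsilon+\min_i B_{\mathcal A_i}(\kappa u)\qquad\text{for all }u. \tag{1}$$
With full information, adding the iterates gives $\kappa=1$ (Cutkosky, 2019). With bandit feedback, Rumi et al. (2026, Proposition 1) obtain $\kappa=N$ by following a random base algorithm in each round. They point out that this inflation is a drawback compared with adding iterates.

This raises the question of how much inflation bandit feedback really forces. Let the *price of combining* $\kappa(N,T)$ be the infimum of all $\kappa>0$ for which (1) is attainable for every $d$, every $\epsilon>0$, and every choice of $N$ such algorithms. Each base algorithm may depend on its own measurements, and only one measurement is available per round. One might therefore expect the price to grow polynomially with $N$ when the dimension is large.

### 1.1 Our Contributions

We prove that
$$\sup_N\ \kappa(N,T)=\Theta(\log T).$$

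Theorem 1 gives the upper bound, even for countably many algorithms. Its main step shows that the sequences on which *any* bandit algorithm has small regret form a set with small covering numbers. A fixed exploration scheme can compete with every such set, and this scheme can be shared. The same argument characterizes the minimax regret of an arbitrary class of comparator sequences up to a factor of $\log T$ (Theorem 2).

Theorem 3 gives the lower bound with $N=O(T^2)$. Each base algorithm holds a key that lets it read the comparator's future from the losses. A learner that does not know which key applies can read essentially nothing.

These results are information-theoretic. The combined algorithm is built from the profiles of the base algorithms and is not computationally efficient. The lower bound uses dimension $e^{O(T)}$.

### 1.2 Related Works

**Combining bandit algorithms.** CORRAL (Agarwal et al., 2017) has overhead polynomial in $N$. So does uniform sampling, although its effective cost falls to about $\sqrt N$ when the base guarantees adapt to $\sum_t\|\ell_t\|^2$. Luo et al. (2022) obtain overhead logarithmic in $N$ when suitable loss estimators and bias terms can be designed for the base algorithms. Marinov and Zimmert (2021) prove polynomial lower bounds for model selection in constrained problems. We assume nothing about the base algorithms beyond their regret at the origin.

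**Unconstrained linear bandits.** Comparator-adaptive bandit guarantees originate with van der Hoeven et al. (2020). Jacobsen et al. (2026) reduce the problem to full-information learning on unbiased loss estimates, and obtain path-length bounds. Learners driven by a common estimate can be added together. What we show is that an arbitrary bandit algorithm can be replaced by a learner of this kind, at the cost of a $\log T$ factor.

**Techniques.** Section 2 assembles known tools: betting (Orabona and Pál, 2016), shared estimates as in EXP4 (Auer et al., 2002), and online chaining (Cesa-Bianchi and Lugosi, 1999; Cesa-Bianchi et al., 2017). The norms (2) below are vector versions of those of Montgomery-Smith (1990), and Proposition 4 is a bandit analogue of Talagrand's (1993) minoration for Bernoulli processes. The adversary in Section 3 resembles the informed players of Aumann and Maschler (1995) and Kyle (1985). Section 4 borrows information locking from quantum information theory (DiVincenzo et al., 2004; Fawzi et al., 2013) and soft covering from Wyner (1975).

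**Notation.** The norm $\|\cdot\|$ is Euclidean, logarithms are natural, and $c,C,C_1,\dots$ are positive absolute constants. The learner's actions and observations through round $t$ form the history $H_t$. We assume that its actions are integrable against every adversary. Multiplying the actions of $\mathcal A$ by $a>0$, and dividing the feedback by $a$, gives an algorithm with profile $aB_{\mathcal A}(u/a)$.

For a sequence $x$ and $n\ge1$, define the norm
$$\|x\|_{(n)}=\min_{x=r+v}\Big\{\sum_t\|r_t\|+\Big(n\sum_t\|v_t\|^2\Big)^{1/2}\Big\}. \tag{2}$$
Then $\|x\|_{(2n)}\le\sqrt2\,\|x\|_{(n)}$, and $\|x\|_{(n)}=\sum_t\|x_t\|$ for $n\ge T$. A set of sequences is *$R$-coverable* if, for every $n\ge1$, it is covered by at most $e^{n/2}$ balls of radius $R$ in $\|\cdot\|_{(n)}$.

## 2 Combining Guarantees via Shared Exploration

We begin with a restricted family of learners, called *bettors*, that can be combined for free. In each round a bettor proposes a vector and then receives a loss estimate common to all bettors.

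> **Algorithm 1: Shared Exploration Interface**
>
> **Input:** a countable pool of bettors with summable initial wealth.
>
> For $t=1,\dots,T$:
> 1. Let $m_t$ be the sum of all proposals, and draw $\xi_t$ uniformly from $\{-1,1\}^d$.
> 2. With probability $1/2$, play $\xi_t$ and set $\hat\ell_t=2\langle\ell_t,\xi_t\rangle\xi_t$.
> 3. Otherwise, play $2m_t$ and set $\hat\ell_t=0$.
> 4. Pass $\hat\ell_t$ to every bettor.

Write $\mathbb E_t$ for expectation given the past and $\ell_t$. Then $\mathbb E_tw_t=m_t$ and $\mathbb E_t\hat\ell_t=\ell_t$. The expected loss of Algorithm 1 is therefore the sum of the expected losses of the proposals.

A bettor has a target sequence $a$, parameters $n\ge1$ and $R>0$ with $\|a\|_{(n)}\le R$, and an initial wealth $\omega>0$. Take an optimal decomposition $a=r+v'$ in (2). Let $v_t=v'_t$ if $\|v'_t\|\le R/n$, and $v_t=0$ otherwise. Since $\sum_t\|v'_t\|^2\le R^2/n$, the discarded vectors have total norm at most $R$. Hence
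$$\sum_t\|a_t-v_t\|\le2R. \tag{3}$$
Put $\eta=n/(8R)$ and $x_t=\eta v_t$. The bettor proposes $W_{t-1}x_t$, where
$$W_0=\omega,\qquad W_t=W_{t-1}\exp\big(-\langle\hat\ell_t,x_t\rangle-10\|x_t\|^2\big).$$
We have $\|x_t\|\le1/8$ and $W_t\le\omega e^{dT}$, so the sum defining $m_t$ converges and is bounded.

**Proposition 1.** *Against every adversary, the bettor's loss $\Lambda=\sum_t\langle\ell_t,W_{t-1}x_t\rangle$ satisfies*
$$\mathbb E\Lambda\le\omega,\qquad \mathbb E\Big[\Lambda-\sum_t\langle\ell_t,a_t\rangle\Big]\le\omega+4R+\frac{8R}{n}\log\frac{8R}{n\omega}.$$

*Proof.* Khintchine's inequality states that for integers $q\ge1$,
$$\mathbb E\langle\xi_t,z\rangle^{2q}\le(2q-1)!!\,\|z\|^{2q}\le2^{q-1}q!\,\|z\|^{2q}. \tag{4}$$
With Cauchy–Schwarz, it gives $\mathbb E_t|\langle\hat\ell_t,x_t\rangle|^q\le\frac14q!\,(4\|x_t\|)^q$. Expanding the exponential and using $\|x_t\|\le1/8$,
$$\mathbb E_te^{-\langle\hat\ell_t,x_t\rangle}\le1-\langle\ell_t,x_t\rangle+8\|x_t\|^2\le\big(1-\langle\ell_t,x_t\rangle\big)e^{10\|x_t\|^2}.$$
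Thus $\langle\ell_t,W_{t-1}x_t\rangle\le W_{t-1}-\mathbb E_tW_t$, and so $\mathbb E\Lambda\le\omega-\mathbb EW_T$. This proves the first claim.

For the second, use $W_T\ge\eta^{-1}\log(\eta W_T)$ and $\sum_t\|x_t\|^2\le n/64$ to get
$$\mathbb EW_T\ge\frac{\log(\eta\omega)}{\eta}-\mathbb E\sum_t\langle\ell_t,v_t\rangle-\frac54R.$$
Now apply (3). ∎

The dimension does not appear in Proposition 1. Chaining extends the guarantee from one target to any coverable set.

**Proposition 2.** *Let $\mathcal U$ be $R$-coverable, and suppose that $\|u\|_{(j)}\le R$ on $\mathcal U$ for some $j\ge1$. For every $\omega\in(0,R]$ there is a finite set of bettors, of total initial wealth at most $\omega$, whose summed proposals $m'_t$ satisfy*
$$\mathbb E\sum_t\langle\ell_t,m'_t-u_t\rangle\le CR\Big(\log T+\frac1j\log\frac R\omega\Big)\qquad\text{for all }u\in\mathcal U.$$
*This holds whatever other bettors are in the pool.*

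*Proof.* Let $L=\lceil\log_2T\rceil$ and $n_k=2^kj$. Put $\mathcal N_0=\{0\}$. For $1\le k\le L$, let $\mathcal N_k$ be the centers of the assumed cover at $n=n_k$.

For each pair $(z,z')\in\mathcal N_k\times\mathcal N_{k-1}$ with $\|z-z'\|_{(n_k)}\le3R$, create a bettor with target $z-z'$, parameters $n_k$ and $3R$, and wealth $\omega e^{-2n_k}$. There are at most $e^{n_k}$ such pairs, so the total wealth is at most $\omega$.

Given $u\in\mathcal U$, choose $z^k\in\mathcal N_k$ with $\|u-z^k\|_{(n_k)}\le R$ for $0\le k\le L$. Then $\|z^k-z^{k-1}\|_{(n_k)}\le(1+\sqrt2)R$, so each of these differences is a target. Apply the second bound of Proposition 1 to these $L$ bettors and the first bound to all the others. The regret against $z^L$ is at most
$$\omega+\sum_{k=1}^L\Big(60R+\frac{24R}{n_k}\log\frac{24R}{\omega}\Big).$$
Finally, $n_L\ge T$ gives $\sum_t\|u_t-z^L_t\|\le R$. ∎

## 3 Arbitrary Base Algorithms

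We now show that coverability is necessary for low regret. The adversary will push the losses toward a hidden comparator while limiting what the feedback reveals. Since the feedback is an exact real number and the learner chooses the direction of measurement, this requires bounded noise that works in every direction at once.

**Lemma 1.** *Let $b$ be a finitely supported random vector with $\|b\|\le1$ and $\mathbb Eb=0$. There is a random vector $\ell$ with $\|\ell\|\le1$ and $\mathbb E[\ell\mid b]=b/136$ such that*
$$I\big(b;\langle w,\ell\rangle\big)\le C\,\mathbb E\|b\|^2\qquad\text{for every }w\in\mathbb R^d .$$

*Proof.* Let $\tau=\mathbb E\|b\|^2$. If $\tau=0$, take $\ell=0$. Otherwise choose coordinates in which $\Sigma=\mathbb E[bb^\top]/\tau$ is diagonal, with entries $\sigma_i^2$ summing to one.

*Construction.* Let $\zeta_1,\dots,\zeta_d$ be independent with density $\cos^2(\pi z/2)$ on $[-1,1]$. Put $\zeta=(\sigma_i\zeta_i)_i$, so that $\|\zeta\|\le1$. Let $S=b_1+\dots+b_L$ be a sum of $L=\lfloor1/\tau\rfloor$ independent copies of $b$, and note that $1/2\le L\tau\le1$. Let $D=\pm S\,\mathbb I\{\|S\|\le4\}$, with a fair random sign. All of these are drawn independently of $b$. According to a fair coin, set
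$$68\,\ell=b+\zeta\qquad\text{or}\qquad68\,\ell=D+64\zeta .$$
The norm and mean conditions hold.

Fix $w$. If $w^\top\Sigma w=0$, then $\langle w,\ell\rangle=0$. Otherwise normalize so that $w^\top\Sigma w=1$, and put $x=\langle w,b\rangle$, so that $\mathbb Ex^2=\tau$. Let $f$ and $g$ be the densities of $\langle w,\zeta\rangle$ and $\langle w,D+64\zeta\rangle$. Given $b$, the variable $68\langle w,\ell\rangle$ has density
$$P_x=\tfrac12\big(f(\cdot-x)+g\big).$$
The mutual information is at most $\mathbb E\,\mathrm{KL}(P_x\|P_0)$. We use the inequality (Birgé and Massart, 1998, Lemma 5)
$$\mathrm{KL}(P\|Q)\le\Big(2+\log\sup\frac PQ\Big)\int\big(\sqrt P-\sqrt Q\big)^2. \tag{5}$$

*The Hellinger distance.* We have $\langle w,\zeta\rangle=\sum_ia_i\zeta_i$ for a unit vector $a$. The square root of the joint density of $(\zeta_i)$ is $\prod_i\cos(\pi z_i/2)$ on the cube. It vanishes on the boundary, and its derivative in direction $a$ has $L^2$ norm $\pi/2$. Shifting by $xa$ and applying data processing gives
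$$\int\big(\sqrt{f(y-x)}-\sqrt{f(y)}\big)^2dy\le\pi^2x^2/4. \tag{6}$$
By convexity, $\int(\sqrt{P_x}-\sqrt{P_0})^2\le\min\{2x^2,1\}$.

*The likelihood ratio.* The density $f$ is even and log-concave, with variance $1/3-2/\pi^2<1/7$. By (6), $\|(\sqrt f)'\|_2\le\pi/2$, so $2f(0)=\int|f'|\le\pi$. Chebyshev's inequality gives
$$6/7\le\int_{-1}^1f\le f(0)/4+2f(1/8),$$
and hence $f(1/8)\ge f(0)/7$. It follows that $f(y-s)\le7f(y/64)$ whenever $|s|\le4$. For $|y|\le8$ this is the preceding bound, and for $|y|>8$ it holds because $|y-s|\ge|y|/64$.

For a fixed value $x$, put $\rho(x)=\mathbb P(|\langle w,D\rangle-x|\le4)$. Averaging the last inequality over $D$ gives $g\ge\rho(x)f(\cdot-x)/448$. Therefore $P_x/P_0\le449/\rho(x)$.

*A lower bound on $\rho$.* If $|x|<2$, then $\rho(x)\ge\mathbb P(|\langle w,S\rangle|\le2)\ge3/4$.

Now let $j\le|x|<j+1$ for an integer $j\ge2$, and put $p_j=\mathbb P(j\le|\langle w,b\rangle|<j+1)\le\tau/4$. Let $E_i$ be the event that

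- $b_i$ is the only summand with $j\le|\langle w,b_i\rangle|<j+1$, and
- both $\|S-b_i\|$ and $|\langle w,S-b_i\rangle|$ are at most $3$.

These events are disjoint. By independence, a union bound and Chebyshev's inequality, each has probability at least $p_j(1-\frac14-\frac29)\ge p_j/2$. On $E_i$ we have $\|S\|\le4$, and one of the two signs gives $|\langle w,D\rangle-x|\le4$. Thus $\rho(x)\ge Lp_j/4\ge p_j/(8\tau)$.

*Conclusion.* Substituting into (5),
$$\mathbb E\,\mathrm{KL}(P_x\|P_0)\le C\tau+\sum_{j\ge2}p_j\log\frac\tau{p_j}\le C\tau+\sum_{j\ge2}\big(j^2p_j+\tau e^{-j^2}\big).$$
The last step applies $\log z\le z$ to $z=\tau e^{-j^2}/p_j$. Since $\sum_jj^2p_j\le\tau$, the lemma follows. ∎

The next proposition turns low regret into an approximation of the comparator that carries little information.

**Proposition 3.** *Let $U$ be a finitely supported random sequence with $\mathbb EB_{\mathcal A}(U)\le\beta$ for some algorithm $\mathcal A$. For all $n\ge1$ and $\Delta>0$ there is a random sequence $Z$ such that, with $\delta=C_1\beta/\Delta$,*
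$$\mathbb P\big(\|U-Z\|_{(n)}>\Delta\big)\le\delta,\qquad I(U;Z)\le\delta n.$$

*Proof.* Put $\lambda=\Delta/(2n)$. Let $h$ be the Huber function, the convex function with $h(0)=0$ and $\nabla h(x)=x/\max\{1,\|x\|\}$. Define
$$\phi(x)=\langle\nabla h(x),x\rangle=\min\{\|x\|^2,\|x\|\}\ge\|\nabla h(x)\|^2 .$$

We define the adversary recursively. In round $t$, let $Z_t$ be the minimizer of least norm of $z\mapsto\mathbb E[h((U_t-z)/\lambda)\mid H_{t-1}]$, and set $b_t=\nabla h((U_t-Z_t)/\lambda)$. First-order optimality gives $\mathbb E[b_t\mid H_{t-1}]=0$. Generate $\ell_t$ by applying Lemma 1 to $-b_t$ under its conditional law given $H_{t-1}$. For each value of $U$ this is a legal adversary, so $\mathbb ER_T(U)\le\beta$.

Given $H_{t-1}$, the action $w_t$ is independent of $(U,\ell_t)$, and $\ell_t$ has mean zero. Hence $\mathbb E\langle\ell_t,w_t\rangle=\mathbb E\langle\ell_t,Z_t\rangle=0$, however large the action is. With $\Phi=\sum_t\phi((U_t-Z_t)/\lambda)$, we obtain
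$$\beta\ge\mathbb ER_T(U)=\frac1{136}\sum_t\mathbb E\langle b_t,U_t-Z_t\rangle=\frac\lambda{136}\,\mathbb E\Phi .$$
Thus $\mathbb E\Phi\le272\,n\beta/\Delta$.

The sequence $Z$ is a function of $H_T$. By the chain rule and Lemma 1,
$$I(U;Z)\le\sum_tI\big(U;\langle\ell_t,w_t\rangle\mid H_{t-1},w_t\big)\le C\sum_t\mathbb E\|b_t\|^2\le C\,\mathbb E\Phi .$$

Finally, splitting the rounds according to whether $\|U_t-Z_t\|>\lambda$ gives $\|U-Z\|_{(n)}\le\lambda(\Phi+\sqrt{n\Phi})$. This is at most $\Delta$ when $\Phi\le n$, so Markov's inequality completes the proof. ∎

**Proposition 4.** *For any algorithm $\mathcal A$ and any $R>0$, the set $\mathcal U=\{u:B_{\mathcal A}(u)\le R\}$ is $C_2R$-coverable. If also $B_{\mathcal A}(0)\le2^{-j}R$ for some $j\ge1$, then $\|u\|_{(j)}\le C_2R$ on $\mathcal U$.*

*Proof.* Assume $C_1\ge1$, and take $\Delta=200C_1R$ and $C_2=400C_1$. Let $h_2$ be the binary entropy. If the values of $U$ are more than $2\Delta$ apart, then the value nearest to $Z$ equals $U$ except with probability $\delta$.

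Let $U$ be uniform on $K$ points of $\mathcal U$ that are more than $2\Delta$ apart in $\|\cdot\|_{(n)}$. Proposition 3 applies with $\delta=1/200$, and Fano's inequality gives
$$\log K\le\delta n+h_2(\delta)+\delta\log K .$$
Hence $K\le e^{n/2}$, and a maximal separated set provides the cover.

For the second claim, suppose that some $u\in\mathcal U$ has $\|u\|_{(j)}>2\Delta$. Let $U=u$ with probability $p=2^{-j}$, and $U=0$ otherwise. Proposition 3 applies with $\beta=2pR$, $n=j$ and $\delta=p/100$. Fano's inequality now gives
$$pj\log2\le h_2(p)\le\delta j+\delta\log(e/\delta)\le0.08\,pj,$$
a contradiction. ∎

We can now combine arbitrary algorithms. The result also allows the comparator to be split among them.

**Theorem 1.** *There is $\kappa\le C\log T$ with the following property. Let $\mathcal A_1,\mathcal A_2,\dots$ be finitely or countably many algorithms on $\mathbb R^d$ with $B_{\mathcal A_i}(0)\le\epsilon_i$, where $\epsilon_i>0$ and $\sum_i\epsilon_i<\infty$. Then there is an algorithm $\mathcal A$ such that, for every finite index set $F$ and all sequences $(u^i)_{i\in F}$,*
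$$B_{\mathcal A}\Big(\sum_{i\in F}u^i\Big)\le\sum_i\epsilon_i+\sum_{i\in F}B_{\mathcal A_i}(\kappa u^i).$$
*In particular, $\kappa(N,T)\le C\log T$ for every $N$.*

*Proof.* For each $i$ and each integer $j\ge1$, let $\mathcal U_{i,j}=\{u:B_{\mathcal A_i}(u)\le2^j\epsilon_i\}$. By Proposition 4, we may apply Proposition 2 to this set with $R=C_22^j\epsilon_i$ and $\omega=2^{-j}\epsilon_i$. Since $\log(R/\omega)=O(j)$, the resulting group of bettors has regret $O(2^j\epsilon_i\log T)$ on $\mathcal U_{i,j}$.

Let $\mathcal A'$ be Algorithm 1 with all these groups in its pool. The total initial wealth is at most $\sum_i\epsilon_i$. For $i\in F$, compare group $(i,j)$ with $u^i$, where $j\ge1$ is the least index with $u^i\in\mathcal U_{i,j}$. This choice ensures $2^j\epsilon_i\le2(B_{\mathcal A_i}(u^i)+\epsilon_i)$. Compare every other bettor with $0$. Adding the bounds gives, for some $K=O(\log T)$,
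$$B_{\mathcal A'}\Big(\sum_{i\in F}u^i\Big)\le\sum_i\epsilon_i+K\sum_{i\in F}\big(B_{\mathcal A_i}(u^i)+\epsilon_i\big).$$
Take $\kappa=K+1$, and obtain $\mathcal A$ by dividing the actions of $\mathcal A'$ by $\kappa$. ∎

The same two propositions describe the difficulty of any comparator class.

**Theorem 2.** *Let $\mathcal U$ be a nonempty set of sequences in $\mathbb R^d$, and let $\mathcal E(\mathcal U)$ be the infimum of all $R>0$ for which it is $R$-coverable. Then*
$$c\,\mathcal E(\mathcal U)\le\inf_{\mathcal A}\sup_{u\in\mathcal U}B_{\mathcal A}(u)\le C\,\mathcal E(\mathcal U)\log T .$$

*Proof.* The first inequality is Proposition 4. For the second, let $\mathcal U$ be $R$-coverable. Since $e^{1/2}<2$, the cover at $n=1$ is a single ball, with some center $z$. Apply Proposition 2 to $\mathcal U-z$ with $j=1$ and $\omega=R$, and add $z_t$ to $m_t$ in Algorithm 1. ∎

## 4 A Matching Lower Bound

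The logarithm in Theorem 1 comes from chaining, but no other method avoids it.

**Theorem 3.** *For all sufficiently large $T$, there are $N=O(T^2)$ algorithms $\mathcal A_i$ and finite sets of sequences $\mathcal U_i$, in dimension $e^{O(T)}$, such that:*

1. *$B_{\mathcal A_i}(0)\le1/N$, and $B_{\mathcal A_i}(u)\le C$ for all $u\in\mathcal U_i$;*
2. *every algorithm $\mathcal A$ has $B_{\mathcal A}(u)\ge c\log T$ for some $u\in\bigcup_i\mathcal U_i$.*

*Consequently, $\kappa(N,T)=\Omega(\log T)$.*

We divide time into about $\log T$ phases, each worth one unit of regret. Within a phase, the comparator moves erratically inside a subspace whose label specifies all later phases. A base algorithm can read this label whenever the losses correlate substantially with the comparator. An adversary that collects its unit in one phase therefore forfeits the later ones. Without the right base algorithm, the label stays hidden.

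### 4.1 The Comparator Sequences

Let $T_1=\lceil\sqrt T\rceil$ and $T_k=16^{k-1}T_1$. Let $J=\Theta(\log T)$ be maximal with $\sum_{k\le J}T_k\le T$. Phase $k$ has $T_k$ rounds, and **the phases are played in the order $J,J-1,\dots,1$**. In any remaining rounds, our comparators, base algorithms and adversary all play zero.

Set $\delta=1/(100T)$ and $N=\lceil C_3/\delta^2\rceil$ for a large constant $C_3$. Define
$$M_k=\lceil e^{9T_k}\rceil,\qquad\Omega_k=[M_1]\times\dots\times[M_k],\qquad d_k=N|\Omega_{k-1}|,$$
where $\Omega_0$ is a singleton. Then $|\Omega_k|\le e^{10T_k}$. We work in dimension $d=d_J$ and regard each $\mathbb R^{d_k}$ as a coordinate subspace. The first $l$ entries of a tuple $\nu$ are written $\nu|_l$. A *slab* is a set $\{x:\langle w,x\rangle\in I\}$ with $I$ an interval.

Part (a) of the next lemma is a real version of the metric uncertainty relation of Fawzi et al. (2013).

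**Lemma 2.** *For each $k\le J$ the following objects exist.*

*(a) For each $i\in[N]$, an orthogonal decomposition of $\mathbb R^{d_k}$ into $N$-dimensional subspaces $V_{i,\mu}$, $\mu\in\Omega_{k-1}$, with projections $P_{i,\mu}$. Writing $\alpha_{i,\mu}(w)=|\Omega_{k-1}|\,\|P_{i,\mu}w\|^2$, the average of $|\alpha_{i,\mu}(w)-1|$ over $(i,\mu)$ is at most $\delta$ for every unit $w\in\mathbb R^{d_k}$.*

*(b) For each $V_{i,\mu}$, a list of $M_k$ codewords, each a sequence of $T_k$ unit vectors in $V_{i,\mu}$. On every product of $T_k$ slabs, the uniform law on this list is within $e^{-4T_k}$ of the law of $T_k$ independent uniform unit vectors in $V_{i,\mu}$.*

*Proof.* (a) Apply $N$ independent uniform rotations to a fixed decomposition. The average in question equals $\max_\sigma w^\top A_\sigma w$, where $\sigma$ ranges over the $2^{d_k}$ sign patterns and
$$A_\sigma=\frac1N\sum_{i=1}^N\sum_\mu\sigma_{i,\mu}\big(P_{i,\mu}-I/|\Omega_{k-1}|\big).$$
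For fixed $\sigma$ and $w$, the value $w^\top A_\sigma w$ is an average of $N$ independent terms. Each is a centered $2$-Lipschitz function of a uniform point on the sphere, and so is $C/\sqrt{d_k}$-subgaussian. Hence
$$\mathbb P\big(|w^\top A_\sigma w|>\delta/2\big)\le2e^{-cN\delta^2d_k}.$$
Take a union bound over $\sigma$ and over a $1/4$-net of the sphere of size $9^{d_k}$. For large $C_3$, with positive probability every $A_\sigma$ has operator norm at most $\delta$.

(b) Sample the codewords independently and uniformly. By Sauer's lemma, products of slabs cut out at most $(M_k+1)^{2T_k(N+1)}$ subsets of the sample. By the Vapnik–Chervonenkis inequality, the expected maximal discrepancy is at most $C\sqrt{T_kN\log(M_k)/M_k}$. Since $N=O(T_k^4)$, this is below $e^{-4T_k}$ for large $T$. ∎

Given a key $i\in[N]$ and a label $\nu\in\Omega_J$, let $(x_t)$ during phase $k$ be codeword number $\nu_k$ of the subspace $V_{i,\nu|_{k-1}}$. Define
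$$u^{i,\nu}_t=x_t/T_k\quad\text{in phase }k,\qquad\mathcal U_i=\{u^{i,\nu}:\nu\in\Omega_J\}.$$
For a fixed key, the comparator in phase $k$ is determined by $\nu|_k$.

### 4.2 Learning with the Key

**Proposition 5.** *For each $i$ there is an algorithm $\mathcal A_i$ satisfying part 1 of Theorem 3.*

*Proof.* For phase $k$, an index $1\le l<k$ and a prefix $\mu\in\Omega_l$, let $\Pi_\mu$ be the sum of $P_{i,\mu'}$ over all $\mu'\in\Omega_{k-1}$ extending $\mu$. Define the *energy* of $\mu$ by
$$e_k(\mu)=\sum_{t\text{ in phase }k}\|\Pi_\mu\ell_t\|^2 .$$
For each $l$, these energies sum to at most $T_k$.

*The algorithm.* In each round of phase $k$, with $m_t$ the sum of the current proposals, the algorithm does one of the following.

- With probability $1/2$, it explores and forms $\hat\ell_t$ as in Algorithm 1. In all other cases $\hat\ell_t=0$.
- With probability $1/4$, it plays $4m_t$.
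- For each $l<k$, with probability $p=2^{l-k-2}$, it *tests depth $l$*. It draws independent fair signs $(\sigma_\mu)_{\mu\in\Omega_l}$ and plays $\sum_{\mu:\sigma_\mu=1}\Pi_\mu\xi_t$. On observing $y$, it adds $2\sigma_\mu y^2/p$ to an estimate $\hat e_k(\mu)$ for each $\mu\in\Omega_l$.
- Otherwise, it plays $0$.

At the end of phase $k$, for each $l<k$, the $T$ prefixes in $\Omega_l$ with the largest $\hat e_k$ are added to a list $\mathcal L_l$. Thus $\mathcal L_k$ is complete when phase $k$ starts, $|\mathcal L_k|\le T^2$, and $\mathcal L_J$ is empty.

During phase $k$, the pool contains one bettor for each $\mu\in\mathcal L_k$. Its target is the phase-$k$ comparator determined by $\mu$. Its parameters are $n=1$, $R=T_k^{-1/2}$ and $\omega=1/(NT^3)$.

The conditional mean action is $m_t$, and the total initial wealth over all phases is at most $1/N$. Proposition 1 gives $B_{\mathcal A_i}(0)\le1/N$.

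*Accuracy of the estimates.* In a test, $\mathbb E_t[y^2\mid\sigma]=\sum_\mu\frac{1+\sigma_\mu}2\|\Pi_\mu\ell_t\|^2$. Hence the round-$t$ increment of $\hat e_k(\mu)$ has conditional mean $\|\Pi_\mu\ell_t\|^2$. By (4), its $q$th absolute conditional moment is at most $q!(4/p)^q$. Since $11T_l\le T_k$, Bernstein's inequality for martingales gives
$$|\hat e_k(\mu)-e_k(\mu)|\le\frac Cp\sqrt{T_kT_l}=4C\,2^{l-k}T_k$$
except with probability $2e^{-11T_l}$. Let $\mathcal G$ be the event that this holds for all $l<k\le J$ and all $\mu\in\Omega_l$. Then $\mathbb P(\mathcal G^c)\le2J^2e^{-T_1}$.

Among the $T$ prefixes selected at depth $l$ after phase $k$, one has energy at most $T_k/T\le1$. On $\mathcal G$, every prefix that is not selected therefore has
$$e_k(\mu)\le C2^{l-k}T_k. \tag{7}$$

*Regret.* Fix $\nu$, and let $g_k=\big|\sum_{t\text{ in phase }k}\langle\ell_t,u_t^{i,\nu}\rangle\big|\le1$. Apply Proposition 1 conditionally at the start of each phase. When $\nu|_k\in\mathcal L_k$, the corresponding bettor has regret $O(T^{-1/4}\log T)$ in that phase. It follows that
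$$\mathbb ER_T(u^{i,\nu})\le\frac1N+CJT^{-1/4}\log T+\mathbb E\sum_kg_k\,\mathbb I\{\nu|_k\notin\mathcal L_k\}.$$

Let $l$ be the least index with $\nu|_l\notin\mathcal L_l$, which exists because $\mathcal L_J$ is empty. For $k>l$, the comparator in phase $k$ lies in the range of $\Pi_{\nu|_l}$. On $\mathcal G$, Cauchy–Schwarz and (7) give
$$g_k\le\sqrt{e_k(\nu|_l)/T_k}\le C2^{(l-k)/2}.$$
The sum inside the expectation is therefore at most $1+C\sum_{k>l}2^{(l-k)/2}=O(1)$ on $\mathcal G$. It is always at most $J$, so its expectation is $O(1)$. ∎

### 4.3 Learning without the Key

Draw $(i,\nu)$ uniformly. In phase $k$, let $s_t=x_t+z_t$, where $z_t$ is a fresh uniform unit vector in $\mathbb R^{d_k}$. An *observer* makes one query $w_t$ per round, adaptively and possibly at random. We compare two experiments.

- In the *real* experiment, the answer is $\langle w_t,s_t\rangle$.
- In the *null* experiment, the answer is $\|w'_t\|Y_t/\sqrt{d_k}$, where $w'_t$ is the projection of $w_t$ onto $\mathbb R^{d_k}$.

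Here $Y_t$ is a fresh copy of $\sqrt N\theta+\sqrt{d_k}\,\theta'$, where $\theta$ and $\theta'$ are the first coordinates of independent uniform unit vectors in $\mathbb R^N$ and $\mathbb R^{d_k}$. Null answers have conditional mean zero. In both experiments, the answer has magnitude at most $2\|w_t\|$.

**Proposition 6.** *For every observer, the transcripts of the two experiments are within $1/50$ in total variation.*

*Proof.* Let experiment $k$ use null answers in phases $J,\dots,k+1$ and real answers afterwards. Experiment $J$ is real and experiment $0$ is null. We compare experiments $k$ and $k-1$.

Condition on the observer's randomness and on the answers before phase $k$. These are independent of $(i,\nu)$. Given $i$ and $\mu=\nu|_{k-1}$, the phases played after phase $k$ are generated by the same rule in both experiments. It therefore suffices to compare the laws of the phase-$k$ answers, on average over $(i,\mu)$, for a fixed deterministic observer. We may assume that its queries are unit vectors in $\mathbb R^{d_k}$, and we multiply the answers by $\sqrt{d_k}$.

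Let $p$ and $p_0$ be the real and null densities of these $T_k$ answers. Let $\tilde p$ be their density when the codeword is replaced by independent uniform unit vectors in $V_{i,\mu}$.

*Comparing $\tilde p$ with $p_0$.* Under $\tilde p$, the answer to $w$ has the law of $\sqrt{\alpha N}\theta+\sqrt{d_k}\,\theta'$, with $\alpha=\alpha_{i,\mu}(w)$. An even unimodal density $g$ satisfies $g(y/a)/a\ge g(y)/a$ for $a\ge1$. Consequently,
$$\mathrm{TV}(\sqrt\alpha\,\theta,\theta)\le1-\min\{\sqrt\alpha,1/\sqrt\alpha\}\le|\alpha-1|.$$
Coupling round by round gives $\mathrm{TV}(\tilde p,p_0)\le\sum_t\mathbb E_{p_0}|\alpha_{i,\mu}(w_t)-1|$. The law $p_0$ does not depend on $(i,\mu)$, so Lemma 2(a) bounds the average by $T_k\delta$.

*Comparing $p$ with $\tilde p$.* An answer sequence $y$ determines the queries. Its density given the codeword is
$$\prod_tf\big(y_t-\sqrt{d_k}\langle w_t,x_t\rangle\big),$$
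where $f$, the density of $\sqrt{d_k}\,\theta'$, is unimodal and at most $1$. Writing $f=\int_0^1\mathbb I\{f>a\}\,da$ expresses this function of the codeword as an average of indicators of products of slabs. Lemma 2(b) thus gives $|p-\tilde p|\le e^{-4T_k}$ pointwise. Hence
$$\mathrm{TV}(p,p_0)=\int(p_0-p)_+\le\mathrm{TV}(\tilde p,p_0)+\int\min\{p_0,e^{-4T_k}\}.$$
Since $\mathbb EY_t^2=2$, Cauchy–Schwarz with weight $1+y^2$ in each coordinate gives $\int\sqrt{p_0}\le(3\pi)^{T_k/2}$. The last integral is therefore at most $e^{-2T_k}(3\pi)^{T_k/2}\le2^{-T_k}$.

Summing over the phases gives a total distance of at most $T\delta+J2^{-T_1}\le1/50$. ∎

An unconstrained learner could exploit even a tiny statistical advantage by making very large bets. The adversary prevents this by punishing such bets directly.

*Proof of Theorem 3.* Part 1 is Proposition 5. For part 2, fix $\mathcal A$, draw $(i,\nu)$ uniformly, and let $\bar w_t=\mathbb E[w_t\mid H_{t-1}]$. In phase $k$, let $F_t$ be the event $\|\bar w_t\|\le2/T_k$. The adversary plays
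$$\ell_t=-s_t/2\ \text{ on }F_t,\qquad\ell_t=\bar w_t/\|\bar w_t\|\ \text{ otherwise}.$$
Since $\|u_t^{i,\nu}\|=1/T_k$ and $z_t$ is fresh and centered,
$$\mathbb E\langle\ell_t,w_t-u_t^{i,\nu}\rangle\ge\frac{\mathbb P(F_t^c)}{T_k}+\frac{\mathbb P(F_t)}{2T_k}-\frac12\,\mathbb E\big\langle s_t,\bar w_t\mathbb I\{F_t\}\big\rangle .$$

An observer can simulate this game through round $t-1$, because each feedback value is either computable from the learner's own data or equal to $-1/2$ times a query answer. Let it then query $\bar w_t\mathbb I\{F_t\}$. The answer has magnitude at most $4/T_k$, and it has mean zero in the null experiment. By Proposition 6, its real mean is at most $8/(50T_k)$.

The expected regret in round $t$ is thus at least $1/(3T_k)$. Summing over all rounds gives $\mathbb EB_{\mathcal A}(u^{i,\nu})\ge J/3$, which proves part 2.

Finally, suppose that $\mathcal A$ satisfies (1) for these base algorithms with $\epsilon=1/N$. Multiplying its actions by $\kappa$ gives an algorithm whose profile on $\bigcup_i\mathcal U_i$ is $\kappa B_{\mathcal A}(u/\kappa)\le\kappa(1+C)$. Part 2 forces $\kappa=\Omega(\log T)$. ∎

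This example also shows that the logarithm in Theorem 2 cannot be dropped, because $\bigcup_i\mathcal U_i$ is $O(1)$-coverable. For $n\ge4\log N$, take the union of the $N$ covers that Proposition 4 provides at $n/2$. For smaller $n$, every member satisfies $\|u\|_{(n)}\le\sqrt{2n/T_1}\le1$.

### 4.4 On the Role of Adaptivity

Both bounds use the adversary's ability to react. In Proposition 3 it recenters the losses after every observation, and in Theorem 3 it punishes large mean actions.

If the losses are fixed in advance, the question has a simple answer. Choose one base algorithm uniformly before the game, follow it throughout, and multiply its actions by $N$. The expected loss is the sum of the $N$ expected losses, so the analogue of (1) holds with $\kappa=1$. The logarithmic price therefore needs bandit feedback and adaptive losses together.

## 5 Discussion

In unconstrained linear bandits with Euclidean losses, one exploration scheme reproduces the profile of every comparator-adaptive algorithm up to a factor of $\log T$. This allows any number of guarantees to be held at once. Specialized exploration can save that factor on a particular comparator class, but the savings for different classes cannot always be kept simultaneously.

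Several questions remain. Our lower bound uses exponential dimension and polynomially many algorithms, and we have not determined the price when $d$ or $N$ is small. In particular, Theorem 1 does not improve on uniform sampling for a tuning grid of size $O(\log T)$. Regret profiles also omit guarantees that depend on the realized losses, such as gradient-variation bounds. Finally, it would be useful to attain the optimal price with an efficient method that only calls the base algorithms as subroutines.
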